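\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crt}{Criterion}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title{Estimating and testing the covariance function of a stationary Gaussian process with guaranteed reliability and no assumptions on the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One path of a centered stationary Gaussian process is observed on a finite interval, and nothing is known about its spectral measure. We construct a confidence ball for the covariance function in $L_p$, $1\le p\le\infty$, that has the prescribed reliability for every such process and every length of observation. Its mean radius is always within a constant factor of the true quantile of the error of the correlogram, and the ratio tends to one whenever that error is of order $T^{-1/2}$. We also find the order of the error for an arbitrary spectral measure, and a necessary and sufficient condition for asymptotic normality of the correlogram in the space of continuous functions.
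\end{abstract}

\section{Introduction}\label{s1}

Let $X$ be a measurable, real-valued, centered stationary Gaussian process with covariance function $\rho(\tau)=\int e^{i\lambda\tau}F(d\lambda)$, $\rho(0)>0$. It is observed on $[0,T+A]$, where $0<A\le T$. We show that, whatever the spectral measure $F$ is, the observed path itself tells how accurately $\rho$ is estimated by the correlogram
\[
\hat\rho(\tau)=\frac1T\int_0^TX(t+\tau)X(t)\,dt,\qquad 0\le\tau\le A.
\]

Two kinds of results on this accuracy are known. The first consists of inequalities for finite $T$. For the uniform metric they can be found in \cite{KS} and \cite[Chapter 6]{BK}. Kozachenko and Troshki \cite{KT} obtained such an inequality in $L_p$ and based a test on it. These bounds involve the unknown function $\rho$, in the case of \cite{KT} at all lags up to $T+A$. So they do not give an accuracy that can be computed from the data. Nor do they control the level of a test when the hypothesis specifies $\rho$ on $[0,A]$ only (see Example \ref{ex1}).

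The second kind consists of limit theorems. Sufficient conditions for asymptotic normality of the correlogram were given by Ivanov \cite{I}, Buldygin \cite{B}, and Buldygin and Zayats \cite{BZ}. For stationary sequences, confidence intervals and bands were studied in \cite{HPZ,S,XW}, and frequency domain bootstraps in \cite{DJ,H}. These can be computed from the data, but their reliability is established only in the limit and under assumptions on the dependence. The distinction matters: in the related problem about the mean, the usual autocorrelation robust tests can have size one \cite{PP}. Closest in spirit to our result are the empirical confidence intervals of Hsu et al.\ \cite{HKLPS} for finite reversible Markov chains.

Our aim is to obtain the advantages of both kinds of results with no assumption on $F$. Fix $1\le p\le\infty$ and $0<\delta<1$. Let $r$ be the $(1-\delta)$-quantile of the $L_p[0,A]$ norm $\|\hat\rho-\rho\|$. This is the best accuracy that could be announced by someone who knew $F$. In Theorem \ref{main}, the main result, we construct a statistic $R$ such that
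\[
\PP\{\|\hat\rho-\rho\|>R\}\le\delta\quad\text{and}\quad \E R\le C(p,\delta)\,r\qquad\text{for all }F,\ T,\ A.
\]
Long memory, singular spectra, nonergodic processes and unbounded paths are all allowed. Moreover, for fixed $A$ we have $R/r\to1$ for every process with $r=O(T^{-1/2})$. For these processes the guarantee over the whole class therefore costs nothing asymptotically.

Two further results are obtained on the way. Theorem \ref{order} determines $\E\|\hat\rho-\rho\|$ for all $F$, $T$ and $A$, up to factors that depend only on $p$. Theorem \ref{clt} shows that $\sqrt T(\hat\rho-\rho)$ converges in distribution in $C[0,A]$ if and only if there is a square integrable spectral density and the limiting Gaussian process has continuous paths.

Section \ref{s2} collects the Gaussian tools. The two-sided estimate is proved in Section \ref{s3}, and the statistic $R$ is constructed in Section \ref{s4}. Section \ref{s5} describes its behavior as $T\to\infty$. The criterion for testing hypotheses, with remarks and examples, is given in Section \ref{s6}.

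\section{Some facts about Gaussian polynomials and stationary Gaussian processes}\label{s2}

We write $\|x\|=(A^{-1}\int_0^A|x|^p\,d\tau)^{1/p}$ for $p<\infty$ and $\|x\|=\sup_{[0,A]}|x|$ for $p=\infty$. The space $\mathbb B$ is $L_p[0,A]$ or $C[0,A]$, respectively. Positive constants $c,C$ may change from line to line. They depend only on $p$, and also on $\delta$ where a quantile is involved. The notation $x\asymp y$ means $cy\le x\le Cy$.

\begin{thm}[{\cite[Theorem 8]{CW}, \cite[Section 3.2]{LT}}]\label{cw}
Let $\zeta$ be the norm of a continuous Banach space valued polynomial of degree at most $d$ in a Gaussian element of a separable Banach space, and let $\E\zeta>0$. Then, with $C_d$ depending only on $d$,
\[
\PP\{\zeta\le s\,\E\zeta\}\le C_ds^{1/d}\quad(s>0),\qquad (\E\zeta^l)^{1/l}\le C_d\,l^{d/2}\,\E\zeta\quad(l\ge1).
\]
\end{thm}

The first inequality is proved in \cite{CW} on $\RR^n$ with a constant independent of $n$. It extends to the stated setting by the series expansion of a Gaussian element.

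\begin{thm}[\cite{LO}]\label{sin}
Let $\xi$ be a continuous seminorm of a centered Gaussian element of a separable Banach space, and let $g$ be standard normal. If $\PP\{\xi\le q\}=\PP\{|g|\le z\}$, then $\PP\{\xi\le tq\}\ge\PP\{|g|\le tz\}$ for $t\ge1$, and the opposite inequality holds for $0\le t\le1$.
\end{thm}

\begin{defin}
Let $\nu$ be a measure on $\RR$ of finite total mass $|\nu|$. Let $W_1,W_2$ be independent Gaussian white noises with control measure $\nu$. Taking separable measurable versions, put
\[
Y^c_\nu(\tau)=\int\cos\lambda\tau\,W_1(d\lambda),\qquad Y_\nu(\tau)=Y_\nu^c(\tau)+\int\sin\lambda\tau\,W_2(d\lambda),\qquad \Phi(\nu)=\E\|Y_\nu\|.
\]
\end{defin}

The process $Y_\nu$ is stationary. Its increments have variance $d_\nu^2(t)=\int e_t^2\,d\nu$, where $e_t(\lambda)=|e^{i\lambda t}-1|$. Let $N_\nu(\varepsilon)$ be the covering number of $[0,A]$ for the pseudometric $d_\nu(\tau-\sigma)$. Then
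\begin{equation}\label{df}
\Phi(\nu)\asymp|\nu|^{1/2}\quad(p<\infty),\qquad
\Phi(\nu)\asymp|\nu|^{1/2}+\int_0^\infty\sqrt{\ln N_\nu(\varepsilon)}\,d\varepsilon\quad(p=\infty).
\end{equation}
The second relation is the Dudley--Fernique theorem, and its two sides are finite exactly when $Y_\nu$ has continuous paths \cite[Chapter 13]{LT}. The functional $\Phi$ is monotone, subadditive and lower semicontinuous in total variation, and $\Phi(s^2\nu)=s\Phi(\nu)$ for $s>0$.

Put $w_0\equiv1$ and $w_m(\lambda)=\min\{1,A|\lambda|/m\}$ for integers $m\ge1$. Divide $[0,A]$ into $m^2$ equal intervals, and let $\pi_m(\tau)$ be the left endpoint of the interval containing $\tau$.

\begin{lem}\label{phi}
\begin{enumerate}
\item[(a)] If intervals $J_j$ of length at most $1/A$ cover $\RR$, then $\Phi(\nu)\le C\sum_j\nu(J_j)^{1/2}$.
\item[(b)] $\E\|Y_\nu^c\|\asymp\Phi(\nu)$.
\item[(c)] Let $\nu$ be random and $\nu'$ nonrandom. If $\E|\nu|\le|\nu'|$ and $\E d_\nu^2\le d_{\nu'}^2$ on $[0,A]$, then $\E\Phi(\nu)\le C\Phi(\nu')$.
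\item[(d)] $\E\|Y_\nu-Y_\nu\circ\pi_m\|\le C\Phi(w_m^2\nu)+C\Phi(\nu)/m$, and the same bound holds for $Y^c_\nu$.
\end{enumerate}
\end{lem}

Part (c) is due to Fernique and to Marcus and Pisier, see \cite{MP}. We recall its proof.

\begin{proof}
(a) It suffices to treat a measure carried by one such interval. If $\lambda_0$ is a point of it, then $Y_\nu(\tau)=\operatorname{Re}(e^{i\lambda_0\tau}y(\tau))$ with $\E|y|^2=2|\nu|$ and $\E|y'|^2\le2|\nu|/A^2$. Now use $\|Y_\nu\|\le|y(0)|+\int_0^A|y'|$.

(b) By Jensen's inequality, the mean of any seminorm of $Y^c_\nu$ is at most that of $Y_\nu$. The variance of $Y_\nu^c(\tau)$ is at most $|\nu|$, and its average over $[0,A]$ is at least $|\nu|/4$. Hence $\E\|Y^c_\nu\|\ge c|\nu|^{1/2}$, which settles the case $p<\infty$.

For $p=\infty$ we may assume that $\nu$ has bounded support. The seminorm
\[
\Psi(h)=\E\sup_{0\le\tau\le A/2}\Bigl|\int h(\lambda)\sin\lambda\tau\,W_1(d\lambda)\Bigr|
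\]
is monotone in $|h|$. Since $2\sin\lambda s\sin\lambda\tau=\cos\lambda(\tau-s)-\cos\lambda(\tau+s)$, we have $\Psi(\sin^2\lambda s)\le\Psi(\sin\lambda s)\le\E\|Y_\nu^c\|$ for $0\le s\le A/2$. The average of $\sin^2\lambda s$ over these $s$ is at least $1/4$ if $A|\lambda|\ge2$. Thus $\Psi(1_{A|\lambda|\ge2})\le4\E\|Y_\nu^c\|$, while $\Psi(1_{A|\lambda|<2})\le C|\nu|^{1/2}$ by (a). This bounds $Y_\nu$ on $[0,A/2]$, and stationarity extends the bound to $[0,A]$.

(c) Only $p=\infty$ needs a proof, and we may take $A=1$. Let $\ell(\varepsilon)$ be the Lebesgue measure of $\{t\in[0,1]:d_\nu(t)\le\varepsilon\}$. Comparing volumes gives $N_\nu(\varepsilon)\ge1/(2\ell(\varepsilon))$ and $N_\nu(2\varepsilon)\le2/\ell(\varepsilon)$. Also $d_\nu\le2|\nu|^{1/2}$. So the integral in (\ref{df}) may be replaced by
\[
\int_0^\infty\sqrt{\ln(1/\ell(\varepsilon))}\,d\varepsilon=\int_0^\infty\bar d_\nu(e^{-y^2})\,dy,
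\]
where $\bar d_\nu$ is the nondecreasing rearrangement of $d_\nu$ on $[0,1]$. Let $M_\nu(u)$ be the infimum of the averages of $d_\nu$ over subsets of $[0,1]$ of measure $u$. Then $\frac12\bar d_\nu(u/2)\le M_\nu(u)\le\bar d_\nu(u)$, whence
\[
\Phi(\nu)\asymp|\nu|^{1/2}+\int_0^\infty M_\nu(e^{-y^2})\,dy.
\]
Finally, $\E M_\nu\le M_{\nu'}$ because $\E d_\nu\le d_{\nu'}$.

(d) For $p<\infty$ use (\ref{df}) and the bound $e_t\le2w_m$ for $|t|\le A/m$. For $p=\infty$ let $\bar Y(\tau)$ be the average of $Y_\nu$ over $[\tau,\tau+A/m]$. The process $Y_\nu-\bar Y$ is distributed as $Y_{\nu'}$ with $\nu'\le4w_m^2\nu$. Since $|\bar Y'|\le(2m/A)\sup_{[0,2A]}|Y_\nu|$ on $[0,A]$, we get
\[
\|Y_\nu-Y_\nu\circ\pi_m\|\le2\|Y_\nu-\bar Y\|+\frac2m\sup_{[0,2A]}|Y_\nu|.
\]
It remains to take expectations.
\end{proof}

The next lemma says that smoothing of the spectrum has little effect on $\Phi$. From now on $k(s)=(1+s^2)^{-1}$.

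\begin{lem}\label{blur}
If $A\le1$ and $\nu*k\le\nu'*k$, then
\[
\Phi(w_m^2\nu)\le C\Phi(w_m^2\nu')+C\sqrt A\,\Phi(\nu'),\qquad m\ge0.
\]
In particular, $\Phi(\nu)\le C\Phi(\nu')$.
\end{lem}

\begin{proof}
For $0\le t\le A$ put $\psi_t=(w_m^2+A)e_t^2+t$. If $|\lambda-\lambda'|=|s|$, then $w_m(\lambda)\le w_m(\lambda')+w_1(s)$ and $e_t(\lambda)\le e_t(\lambda')+e_t(s)$. Hence
\[
\psi_t(\lambda)\le C\bigl(\psi_t(\lambda')+w_1^2(s)e_t^2(\lambda')+e_t^2(s)\bigr).
\]
As $\int w_1^2k\le4A$ and $\int e_t^2k\le2\pi t$, this gives $\psi_t*k\le C\psi_t$. As $w_1^2(s)\le A$ and $e_t^2(s)\le t$ for $|s|\le1$, it also gives $\psi_t\le C\psi_t*k$. Therefore $\int\psi_t\,d\nu\le C\int\psi_t\,d\nu'$. The same argument applies to the function $w_m^2+A$.

Let $\nu_0$ be the spectral measure of the covariance $e^{-|t|/A}$. Then $d_{\nu_0}^2(t)\ge t/A$ on $[0,A]$ and $\Phi(\nu_0)\le C$. We have shown that Lemma \ref{phi}(c) applies to the measures $w_m^2\nu$ and $C\bigl((w_m^2+A)\nu'+A|\nu'|\nu_0\bigr)$. Subadditivity of $\Phi$ completes the proof.
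\end{proof}

We call an integrable random matrix $\Gamma$ a Stein matrix of a centered random vector $y\in\RR^n$ if $\E y_i\phi(y)=\sum_j\E\Gamma_{ij}\partial_j\phi(y)$ for all bounded smooth $\phi$ with bounded gradient. For a Gaussian vector the covariance matrix is a Stein matrix. Let $|\cdot|_p$ be the $L_p$ norm for the uniform probability on $n$ points. Let $\mathcal L$ be the L\'evy distance between the laws of two random variables, so that $\mathcal L(\zeta,\zeta')\le(\E|\zeta-\zeta'|)^{1/2}$. The following lemma is a version of the comparison inequalities in \cite{CCK,K,NPV}.

\begin{lem}\label{stein}
If $\Gamma$ is a Stein matrix of $y$, and $G$ is a centered Gaussian vector with covariance matrix $\Sigma$, then
\[
\mathcal L(|y|_p,|G|_p)\le C\bigl(\Delta\ln(en)\bigr)^{1/3},\qquad\text{where }\Delta=\E\max_{i,j}|\Gamma_{ij}-\Sigma_{ij}|.
\]
\end{lem}

\begin{proof}
Take $G$ independent of $(y,\Gamma)$ and differentiate $\E\phi(\sqrt s\,y+\sqrt{1-s}\,G)$ in $s$. For smooth $\phi$ with bounded first and second derivatives this gives
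\begin{equation}\label{path}
|\E\phi(y)-\E\phi(G)|\le\frac\Delta2\sup_x\sum_{i,j}|\partial_{ij}\phi(x)|.
\end{equation}
For $\varepsilon>0$ put $N(x)=(n^{-1}\sum_i(x_i^2+\varepsilon^2)^{p/2})^{1/p}$ if $p<\infty$. If $p=\infty$, put $N(x)=\alpha^{-1}\ln\sum_i2\cosh\alpha x_i$ with $\alpha=\ln(2n)/\varepsilon$. In both cases direct calculation shows that
\[
|x|_p\le N(x)\le|x|_p+\varepsilon,\qquad\sum_i|\partial_iN|\le1,\qquad\sum_{i,j}|\partial_{ij}N|\le C\ln(en)/\varepsilon.
\]
Apply (\ref{path}) to the composition of $N$ with smooth steps of width $\varepsilon$. We obtain $\mathcal L\le2\varepsilon+C\Delta\ln(en)/\varepsilon^2$, and it remains to minimize in $\varepsilon$.
\end{proof}

\section{A two-sided estimate for the $L_p$ norm of the error of the correlogram}\label{s3}

Put $Z=\hat\rho-\rho$, $r=\inf\{x:\PP\{\|Z\|>x\}\le\delta\}$, and
\[
a(\lambda)=F\bigl([\lambda-1/T,\lambda+1/T]\bigr),\qquad\nu_T(d\lambda)=Ta^2(\lambda)\,d\lambda,\qquad v^2=|\nu_T|.
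\]
We also use the function $\Lambda(u)=(1-|u|)_+$ and the periodogram
\[
I_S(\lambda)=\frac1{2\pi S}\Bigl|\int_0^SX(t)e^{-i\lambda t}\,dt\Bigr|^2.
\]

\begin{thm}\label{order}
For every spectral measure $F$ and all $0<A\le T$,
\[
\E\|Z\|\asymp\Phi(\nu_T)\qquad\text{and}\qquad r\asymp\Phi(\nu_T).
\]
\end{thm}

\begin{proof}
The second relation follows from the first by Markov's inequality and Theorem \ref{cw}. Both sides of the first keep their values when $X(t)$ is replaced by $X(Tt)$ and $(T,A)$ by $(1,A/T)$. So let $T=1$ and $A\le1$.

\emph{Three equivalent measures.} Put $B=F*k$ and
\[
b(\lambda)=2\pi\E I_1(\lambda)=\int\Bigl(\frac{\sin((\lambda-\mu)/2)}{(\lambda-\mu)/2}\Bigr)^2F(d\mu).
\]
Then $a(\lambda)\le F([\lambda-2,\lambda+2])\le Cb(\lambda)\le CB(\lambda)$. Suppose that $\phi\ge0$ and $\phi(s+u)\asymp\phi(s)$ for $|u|\le1$. By Fubini's theorem,
\begin{equation}\label{slow}
\int\phi\,dF\asymp\int\phi a\,d\lambda,\qquad\int\phi a^2\,d\lambda\le C\int\phi b\,dF.
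\end{equation}
This applies to the translates of $k$ and to their products with $B$. In particular $B\asymp a*k$, so $B^2\le Ca^2*k$. Since $k*k\asymp k$, we get
\[
a^2*k\le C(bF)*k\le C(BF)*k\le CB^2*k\le Ca^2*k.
\]
Together with $ca\le b\le CB$, this shows that
\begin{equation}\label{three}
(bF)*k\asymp b^2*k\asymp a^2*k.
\end{equation}
By Lemma \ref{blur}, $\Phi(bF)\asymp\Phi(b^2d\lambda)\asymp\Phi(\nu_1)$. Integrating the same inequalities, and using that the Fourier transform of $\Lambda(u/6)$ is at most $Ck$, we also record that
\begin{equation}\label{mass}
v^2\asymp\int b^2\asymp\int B^2\asymp\int b\,dF=\int\Lambda\rho^2,\qquad\int_{-3}^3\rho^2\le C\int B\,dF\le Cv^2.
\end{equation}

\emph{The upper bound.} Put $Q(x,y)(\tau)=\int_0^1x(t+\tau)y(t)\,dt$ and $\bar Q(x,y)=\frac12(Q(x,y)+Q(y,x))$. Let $X'$ be an independent copy of $X$. The processes $(X\pm X')/\sqrt2$ are again independent copies of $X$. Hence $Q(X,X)-Q(X',X')$ is distributed as $2\bar Q(X,X')$. For every continuous seminorm $N$ on $C[0,A]$ it follows that
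\begin{equation}\label{dec}
\E N(\bar Q(X,X'))\le\E N(Z)\le2\,\E N(Q(X,X')).
\end{equation}
Given $X'$, the process $Q(X,X')$ is stationary and Gaussian. Its spectral measure is $2\pi I_1'F$, where $I_1'$ is the periodogram of $X'$. The mean of this random measure is $bF$. By Lemma \ref{phi}(c),(d),
\begin{equation}\label{up}
\E\|Z\|\le C\Phi(bF),\qquad\E\|Z-Z\circ\pi_m\|\le C\Phi(w_m^2bF)+C\Phi(bF)/m.
\end{equation}

\emph{The lower bound.} Let $\xi_0,\dots,\xi_n$ be independent standard normal variables, jointly Gaussian with $X$. Put $h_j(t)=\E X(t)\xi_j$, and let $\xi_j'$ correspond to $X'$. Conditioning $\bar Q(X,X')$ on all $\xi_j,\xi_j'$ gives $\sum_{j,l}\xi_j\xi_l'\bar Q(h_j,h_l)$. Multiplying the pairs $(\xi_j,\xi_j')$ by independent signs and averaging over the signs removes the terms with $j\ne l$. The products $\xi_j\xi_j'$ are distributed as $g_j|\xi_j'|$ with independent standard normal $g_j$, and we may average over the $|\xi_j'|$ as well. By Jensen's inequality and (\ref{dec}),
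\begin{equation}\label{diag}
\E\Bigl\|\sum_{j\le n}g_jQ(h_j,h_j)\Bigr\|\le\sqrt{\pi/2}\;\E\|Z\|.
\end{equation}

Let $F_+$ be the image of $F$ under $\lambda\mapsto|\lambda|$, and represent $X$ as $Y_{F_+}$. Fix $\varepsilon\in(0,1)$. Put $\lambda_j=j\varepsilon$, $J_j=[\lambda_j,\lambda_{j+1})$ and $F_j=F_+(J_j)$, omitting the indices with $F_j=0$. Apply (\ref{diag}) first to $\xi_j=W_1(J_j)/\sqrt{F_j}$ and then to $\xi_j=W_2(J_j)/\sqrt{F_j}$, and add the results. We get $\E\|\sum_{j\le n}g_jz_j\|\le C\E\|Z\|$, where
\begin{align*}
z_j(\tau)&=\frac1{F_j}\int_0^1\int_{J_j}\int_{J_j}\cos\bigl(\lambda\tau+(\lambda-\mu)t\bigr)F_+(d\lambda)F_+(d\mu)\,dt\\
&=F_j\cos\lambda_j\tau+F_j\operatorname{Re}\bigl(e^{i\lambda_j\tau}\chi_j(\tau)\bigr).
\end{align*}
Here $\chi_j$ is an average of the functions $e^{i(\lambda-\lambda_j)\tau+i(\lambda-\mu)t}-1$. So $|\chi_j|\le2\varepsilon$ and $|\chi_j'|\le\varepsilon$ on $[0,1]$.

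Put $\tilde\nu_n=\frac12\sum_{j\le n}F_j^2(\delta_{\lambda_j}+\delta_{-\lambda_j})$. By Lemma \ref{phi}(b), $\E\|\sum_{j\le n}g_jF_j\cos\lambda_j\tau\|\ge c\Phi(\tilde\nu_n)$. The remaining process $\sum_{j\le n}g_jF_j\operatorname{Re}(e^{i\lambda_j\tau}\chi_j)$ has variance at most $4\varepsilon^2|\tilde\nu_n|$. Its increments are dominated in mean square by those of $C\varepsilon(Y_{\tilde\nu_n}(\tau)+|\tilde\nu_n|^{1/2}\tau g)$, where $g$ is an independent standard normal variable. Its mean norm is therefore at most $C\varepsilon\Phi(\tilde\nu_n)$. For $p<\infty$ this follows from the variance bound, and for $p=\infty$ from the Sudakov--Fernique inequality.

Choose $\varepsilon=\varepsilon(p)$ small enough. Then $\Phi(\tilde\nu_n)\le C\E\|Z\|$, and the same holds for $n=\infty$ by lower semicontinuity. By the Cauchy--Schwarz inequality $a^2\le C\tilde\nu_\infty*1_{[-2,2]}$. So $a^2*k\le C\tilde\nu_\infty*k$, and Lemma \ref{blur} gives $\Phi(\nu_1)\le C\E\|Z\|$.
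\end{proof}

\section{An estimate for the error that is computed from the observed path}\label{s4}

Let $W$ be a standard white noise on $\RR$, independent of $X$, and let $\E^*$ be the expectation in $W$ alone. Consider the conditionally Gaussian processes
\[
G_m^*(\tau)=\sqrt{\frac{2\pi}T}\int\cos(\lambda\tau)\,w_m(\lambda)I_T(\lambda)\,W(d\lambda),\qquad m\ge0.
\]
The process $G_0^*$ is a multiplier bootstrap version of $Z$. It uses the periodogram without smoothing. The normalization reflects the known fact that $I_T^2$ estimates twice the squared spectral density on average, see \cite{DC}.

\begin{defin}
Let $\hat q$ be the conditional $(1-\delta)$-quantile of $\|G_0^*\|$ given $X$. Put
\begin{gather*}
\hat\omega_m=\E^*\|G_m^*\|,\qquad\hat V=\frac1T\int I_T^2\,d\lambda,\qquad
\hat U=\frac1T\Bigl|\int(I_T^2-I_{T/2}^2)\,d\lambda\Bigr|+\frac1{T^2}\max_\lambda I_T^2(\lambda),\\
\hat\eta=\frac{\hat U}{\hat V}+\frac AT,\qquad
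\hat\theta=\min\Bigl\{1,\ \inf_{m\ge1}\Bigl(\frac{\hat\omega_m}{\hat\omega_0}+\frac1m+\hat\eta\ln^6(em)\Bigr)\Bigr\}.
\end{gather*}
Let $\omega_m,V,U$ be the means of $\hat\omega_m,\hat V,\hat U$. The nonrandom numbers $\eta$ and $\theta$ are defined by the last two formulas with all hats removed.
\end{defin}

The statistic $\hat\theta$ looks for three ways in which the bootstrap may fail. The first term of $\hat U$ detects correlations at lags comparable with $T$. The second detects a single dominant frequency. The ratio $\hat\omega_m/\hat\omega_0$ measures the part of the error that comes from very high frequencies.

\begin{thm}\label{main}
For all $1\le p\le\infty$ and $0<\delta<1$ there are constants $K$ and $C$, depending only on $p$ and $\delta$, such that the statistic
\[
R=\hat q\,\bigl(1+K\hat\theta^{1/24}\bigr)
\]
has the following properties for every spectral measure $F$ and all $0<A\le T$:
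\begin{gather}
\PP\{\|\hat\rho-\rho\|>R\}\le\delta,\label{valid}\\
\E\,|R/r-1|+\E\,|\hat q/r-1|\le C\theta^{1/120}.\label{oracle}
\end{gather}
Moreover, $\E R\asymp r$.
\end{thm}

We first prove two lemmas. All quantities in the statements of this section are unchanged by the rescaling of time used above, so $T=1$ in the proofs.

\begin{lem}\label{omega}
The statistics $\hat\omega_m$ are norms of continuous polynomials of degree $2$ in $X$, and $\hat U,\hat V$ are norms of continuous polynomials of degree $4$. Their means are positive. Furthermore, $\omega_0\asymp\E\|Z\|$, and
\begin{equation}\label{mod}
\E\|Z-Z\circ\pi_m\|+\E\|G_0^*-G_0^*\circ\pi_m\|\le C\omega_m+C\bigl(\sqrt{A/T}+1/m\bigr)\omega_0.
\end{equation}
\end{lem}

\begin{proof}
Let $\tilde x$ be the Fourier transform of $x\in L_2[0,2]$. By Plancherel's theorem,
\begin{equation}\label{pp}
\sum_{j\in\mathbb Z}\max_{[j,j+1]}|\tilde x|^2\le2\int(|\tilde x|^2+|\tilde x'|^2)\,d\lambda\le C\int_0^2x^2\,dt.
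\end{equation}
With Lemma \ref{phi}(a) this gives $\hat\omega_m\le C\int_0^1X^2$. So $X\mapsto G_m^*$ is a continuous quadratic map into the Banach space of integrable $\mathbb B$-valued functions of $W$. Likewise, $\hat V$ is a continuous quartic form, and $\hat U$ is the norm of a quartic map into $\RR\oplus C_0(\RR)$. The means are positive because $F\ne0$.

By Lemma \ref{phi}(b), $\hat\omega_m\asymp\Phi(w_m^2I_1^2d\lambda)$. We claim that
\begin{equation}\label{om}
\omega_m\asymp\Phi(w_m^2b^2d\lambda).
\end{equation}
The upper bound follows from Lemma \ref{phi}(c), since $\E I_1^2\le Cb^2$. The lower bound follows by averaging $G_m^*$ over $X$ with $W$ fixed and using Lemma \ref{phi}(b). Now (\ref{three}), Lemma \ref{blur} and Theorem \ref{order} give $\omega_0\asymp\E\|Z\|$. Together with (\ref{up}) they give the bound for $Z$ in (\ref{mod}). The bound for $G_0^*$ is Lemma \ref{phi}(d), applied conditionally on $X$.
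\end{proof}

By Theorem \ref{cw}, the denominators in the definition of $\hat\theta$ are thus almost surely positive. Let $\Sigma(\tau,\sigma)=\E Z(\tau)Z(\sigma)$ and $\hat\Sigma(\tau,\sigma)=\E^*G_0^*(\tau)G_0^*(\sigma)$, and put
\[
\kappa=\sup_\lambda a(\lambda),\qquad D=\frac1T\int\bigl(\Lambda^2(u/T)-\Lambda^2(2u/T)\bigr)\rho^2(u)\,du.
\]

\begin{lem}\label{cov}
We have $V\asymp v^2$ and
\begin{equation}\label{uv}
U/V\le C\bigl(D/v^2+(\kappa/v)^{2/3}\bigr)\le C.
\end{equation}
There are continuous quadratic forms $\Gamma(\tau,\sigma)$ in $X$ that give a Stein matrix for the values of $Z$ on any finite subset of $[0,A]$, and for all $\tau,\sigma\in[0,A]$,
\begin{equation}\label{coverr}
\E\bigl(\Gamma(\tau,\sigma)-\Sigma(\tau,\sigma)\bigr)^2+\E\bigl(\hat\Sigma(\tau,\sigma)-\Sigma(\tau,\sigma)\bigr)^2\le Cv^4\eta.
\end{equation}
\end{lem}

\begin{proof}
Note that $\kappa\le Cv$, $B\le C\kappa$ and $D\le Cv^2$. Let $\mathcal R$ be the covariance operator of $X$ in $L_2[0,2]$. Since $\langle\mathcal Rx,x\rangle=\int|\tilde x|^2dF$, inequalities (\ref{pp}) and (\ref{mass}) give
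\[
\|\mathcal R\|_{\rm op}\le C\kappa,\qquad\|\mathcal R\|_{\rm HS}\le Cv.
\]

\emph{The Stein matrix.} Write $\hat\rho(\tau)=\langle X,H_\tau X\rangle$ with a self-adjoint contraction $H_\tau$. Put $M_\tau=\mathcal R^{1/2}H_\tau\mathcal R^{1/2}$. Gaussian integration by parts shows that $\Gamma(\tau,\sigma)=2\langle\mathcal RH_\tau X,H_\sigma X\rangle$ gives a Stein matrix. Its mean is $2\operatorname{tr}M_\tau M_\sigma=\Sigma(\tau,\sigma)$, and
\begin{equation}\label{gam}
\var\Gamma(\tau,\sigma)\le8\|M_\tau M_\sigma\|_{\rm HS}^2\le C\kappa^2v^2.
\end{equation}

\emph{Integrals of the squared periodogram.} Let $S\in\{1,1/2\}$. The function $b_S=2\pi\E I_S$ is the Fourier transform of $\Lambda(u/S)\rho(u)$, and $b_S\le CB$. By the Isserlis formula,
\[
(2\pi)^2\E I_S^2=2b_S^2+|\beta_S|^2,\qquad\beta_S(\lambda)=\frac1S\E\Bigl(\int_0^SX(t)e^{-i\lambda t}dt\Bigr)^2.
\]
As $|\beta_1|\le b$, this gives $V\asymp v^2$. By (\ref{slow}),
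\[
|\beta_S(\lambda)|\le C\int\sqrt{k(\lambda-\mu)k(\lambda+\mu)}\,F(d\mu)\le C\kappa\frac{\ln(2+|\lambda|)}{1+|\lambda|}.
\]
Hence, for every real function $\psi$ with $|\psi|\le1$,
\begin{equation}\label{mean}
\Bigl|\E\int\psi I_S^2\,d\lambda-\frac1{2\pi^2}\int\psi b_S^2\,d\lambda\Bigr|\le C\kappa^2.
\end{equation}
By the Cauchy--Schwarz inequality and Plancherel's theorem, the gradient of $X\mapsto\int\psi I_S^2$ in $L_2[0,2]$ has squared norm at most $C\int I_S^3$. Also $\E\int I_S^3\le C\int B^3\le C\kappa v^2$. The Gaussian Poincar\'e inequality therefore yields
\begin{equation}\label{varr}
\var\int\psi I_S^2\,d\lambda\le C\|\mathcal R\|_{\rm op}\,\kappa v^2\le C\kappa^2v^2.
\end{equation}

\emph{Bounds for $U$.} By (\ref{mean}), the mean of $\int(I_1^2-I_{1/2}^2)$ differs from $D/\pi$ by at most $C\kappa^2$. Since $\kappa^2\le C\max b^2\le C\E\max I_1^2$, we obtain
\begin{equation}\label{kd}
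\kappa^2+D\le CU\le Cv^2\eta.
\end{equation}
The function $I_1$ has exponential type at most $1$, so $|I_1'|\le\max I_1$ by Bernstein's inequality. Thus $\max I_1^3\le C\int I_1^3$, and $\E\max I_1^2\le C(\kappa v^2)^{2/3}$. With (\ref{varr}) and $\kappa\le Cv$, this proves (\ref{uv}).

\emph{The bias of $\hat\Sigma$.} Let $(s,s')$ run over the two pairs $(\tau-\sigma,0)$ and $(\tau,-\sigma)$. The Isserlis formula gives
\begin{equation}\label{sig}
\Sigma(\tau,\sigma)=\sum_{(s,s')}\int\Lambda(u)\rho(u+s)\rho(u+s')\,du.
\end{equation}
Apply (\ref{mean}) with $\psi=\cos\lambda\tau\cos\lambda\sigma$ and use Parseval's identity. Up to an error of at most $C\kappa^2$, the mean $\E\hat\Sigma(\tau,\sigma)$ is the same sum with $\Lambda(u+s)\Lambda(u+s')$ in place of $\Lambda(u)$. Both weights vanish for $|u|>2$, and they differ by at most $(\Lambda-\Lambda^2)(u+s)+3A$. Moreover, $(\Lambda(u)-\Lambda^2(u))^2\le\Lambda^2(u)-\Lambda^2(2u)$ for all $u$. By the Cauchy--Schwarz inequality and (\ref{mass}),
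\[
|\E\hat\Sigma(\tau,\sigma)-\Sigma(\tau,\sigma)|\le C\bigl(\kappa^2+v\sqrt D+Av^2\bigr).
\]
Combining this with (\ref{gam}), (\ref{varr}), (\ref{kd}) and $A\le\eta\le C$, we get (\ref{coverr}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Multiplying $X$ by a constant, we may assume that $\omega_0=1$. Then $\E\|Z\|\asymp r\asymp1$ and $v\le C$. Theorem \ref{cw} and Markov's inequality, applied conditionally on $X$, show that $\hat q\asymp\hat\omega_0$. Applying Theorem \ref{cw} to $\hat\omega_0$, we find
\begin{equation}\label{qq}
\E\hat q\asymp1,\qquad\E\hat q^2\le C,\qquad\PP\{\hat q\le s\}\le C\sqrt s.
\end{equation}
As $\hat q\le R\le(1+K)\hat q$, this already gives $\E R\asymp r$.

\emph{Step 1: the statistic $\hat\theta$ is comparable with $\theta$.} We claim that
\begin{equation}\label{th}
\PP\{\hat\theta<t\theta\}\le Ct^{1/5}\quad(0<t\le1),\qquad\E\hat\theta\le C\theta^{1/5}.
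\end{equation}
Let $\zeta,\zeta'$ be any two of the statistics $\hat\omega_m,\hat U,\hat V$. By Theorem \ref{cw} and Markov's inequality,
\begin{equation}\label{ratio}
\PP\Bigl\{\frac\zeta{\zeta'}<t\frac{\E\zeta}{\E\zeta'}\Bigr\}\le\PP\{\zeta<t^{4/5}\E\zeta\}+\PP\{\zeta'>t^{-1/5}\E\zeta'\}\le Ct^{1/5}.
\end{equation}
Let $m_0\ge1$ be the least integer with $\eta\ln^6(em_0)\ge\theta/2$. Outside an event of probability at most $Ct^{1/5}$, we have $\hat\eta\ge t\eta$ and $\hat\omega_{m_0-1}/\hat\omega_0\ge t\omega_{m_0-1}$. Then $\hat\eta\ln^6(em)\ge t\theta/2$ for all $m\ge m_0$. The sequence $\hat\omega_m$ is nonincreasing, so for $1\le m<m_0$,
\[
\frac{\hat\omega_m}{\hat\omega_0}+\frac1m\ge t\Bigl(\omega_{m_0-1}+\frac1{m_0-1}\Bigr)\ge\frac{t\theta}2.
\]
The last inequality holds by the definitions of $\theta$ and $m_0$. Thus $\hat\theta\ge t\theta/2$, and the first claim follows.

The second claim is trivial if $\theta=1$. If $\theta<1$, fix an integer $m$ with
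\begin{equation}\label{m}
\omega_m+1/m+\eta\ln^6(em)\le2\theta.
\end{equation}
Using (\ref{ratio}) with numerators and denominators exchanged, we get $\PP\{\hat\theta>2\theta/t\}\le Ct^{1/5}$. Since $\hat\theta\le1$, integration gives the second claim.

\emph{Step 2: a common approximation of the two laws.} In Steps 2 and 3 we assume that $\theta\le\theta_0$, where $\theta_0<1$ is a sufficiently small constant. Its choice will not depend on $K$. Take $m$ as in (\ref{m}). Let $G$ be a centered Gaussian vector with the covariance matrix of $(Z(jA/m^2))_{0\le j<m^2}$, and put $\xi=|G|_p$.

Since $A\le\eta\le2\theta$, the right-hand side of (\ref{mod}) is at most $C\sqrt\theta$. On this grid there are $m^4$ differences $\Gamma-\Sigma$ and $m^4$ differences $\hat\Sigma-\Sigma$, all of them polynomials of degree at most $4$. By (\ref{coverr}) and the moment inequality of Theorem \ref{cw} with $l=4\ln(em)$, the mean of their largest modulus is at most $C\sqrt\eta\ln^2(em)$.

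Apply Lemma \ref{stein} to the grid values of $Z$, and then, conditionally on $X$, to those of $G_0^*$. Write $\mathcal L^*$ for the L\'evy distance between the conditional law of $\|G_0^*\|$ and the law of $\xi$. We obtain
\[
\mathcal L(\|Z\|,\xi)+\E\mathcal L^*\le C\theta^{1/4}+C\bigl(\sqrt\eta\ln^3(em)\bigr)^{1/3}\le C\theta^{1/6}.
\]
Put $\gamma=\theta^{1/12}$ and $\Omega_0=\{\mathcal L^*\le\gamma,\ \hat\theta\ge\theta^2\}$. For small $\theta_0$, Markov's inequality and (\ref{th}) give
\begin{equation}\label{good}
\mathcal L(\|Z\|,\xi)\le\gamma,\qquad\PP(\Omega_0^c)\le C_1\gamma.
\end{equation}

\emph{Step 3: reliability for $\theta\le\theta_0$.} The law of $\xi$ is continuous because $\var Z(0)>0$. Let $q$ be its $(1-\delta)$-quantile. By (\ref{good}),
\[
\PP\{\|Z\|\le q+\gamma\}\ge1-\delta-\gamma,\qquad\PP\{\|Z\|\ge q-\gamma\}\ge\delta-\gamma.
\]
For small $\theta_0$, Theorem \ref{cw} and Markov's inequality now show that $q\asymp1$. By Theorem \ref{sin}, for $0\le y\le q$,
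\[
\PP\{\xi\le q+y\}\ge1-\delta+c_1y,\qquad\PP\{\xi\le q-y\}\le1-\delta-c_1y.
\]
Put $C_2=1+(C_1+2)/c_1$, and let $\theta_0$ be so small that $C_2\gamma\le q/2$. Taking $y=(C_2-1)\gamma$, we see that every random variable $\zeta$ with $\mathcal L(\zeta,\xi)\le\gamma$ satisfies
\[
\PP\{\zeta>q+C_2\gamma\}\le\delta-C_1\gamma,\qquad\PP\{\zeta\le q-C_2\gamma\}<1-\delta.
\]
In particular,
\begin{equation}\label{close}
|r-q|\le C_2\gamma,\qquad\text{and}\qquad|\hat q-q|\le C_2\gamma\ \text{ on }\Omega_0.
\end{equation}
On $\Omega_0$ we also have $\hat\theta^{1/24}\ge\gamma$, and so $R\ge q-C_2\gamma+Kq\gamma/2$. As $q\ge c$, this is at least $q+C_2\gamma$ once $K$ exceeds a constant. For such $K$,
\[
\PP\{\|Z\|>R\}\le\PP\{\|Z\|>q+C_2\gamma\}+\PP(\Omega_0^c)\le\delta.
\]

\emph{Step 4: reliability for $\theta>\theta_0$.} By Markov's inequality, (\ref{qq}) and (\ref{th}), there is a constant $s>0$ such that each of the events
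\[
\{\|Z\|>1/s\},\qquad\{\hat q<s\},\qquad\{\hat\theta<s\theta_0\}
\]
has probability at most $\delta/3$. Outside these events $\|Z\|\le R$, provided that $K\ge s^{-2}(s\theta_0)^{-1/24}$. Fix a constant $K$ that meets this requirement and that of Step 3. Then (\ref{valid}) holds in all cases.

\emph{Step 5: accuracy.} If $\theta\le\theta_0$, then (\ref{close}), (\ref{good}), (\ref{qq}) and the Cauchy--Schwarz inequality give $\E|\hat q-r|\le C\sqrt\gamma=C\theta^{1/24}$. If $\theta>\theta_0$, the same bound follows from (\ref{qq}) alone. By (\ref{qq}) and (\ref{th}),
\[
\E(R-\hat q)\le K(\E\hat q^2)^{1/2}(\E\hat\theta)^{1/24}\le C\theta^{1/120}.
\]
Since $r\asymp1$, this proves (\ref{oracle}).
\end{proof}

\section{Conditions under which the estimate is asymptotically exact}\label{s5}

\begin{thm}\label{clt}
Let $F$ and $A$ be fixed and let $T\to\infty$. Then $\E R\to0$ if and only if $F$ has no atoms, that is, if and only if $X$ is ergodic. Furthermore, the following conditions are equivalent:
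\begin{enumerate}
\item[(i)] $\liminf\sqrt T\,r<\infty$;
\item[(ii)] $F$ has a density $f\in L_2(\RR)$, and $\Phi(\varphi)<\infty$ for the measure $\varphi=f^2d\lambda$;
\item[(iii)] $\sqrt T(\hat\rho-\rho)$ converges in distribution in $\mathbb B$.
\end{enumerate}
If they hold, then the limit in (iii) is $2\sqrt\pi\,Y_\varphi^c$, and
\[
\theta\to0,\qquad\E|R/r-1|\to0,\qquad\PP\{\|\hat\rho-\rho\|\le R\}\to1-\delta.
\]
The last two relations also hold with $\hat q$ in place of $R$.
\end{thm}

\begin{remark}
For $p<\infty$ condition (ii) says only that $\rho\in L_2(\RR)$. For $p=\infty$ it requires in addition that the entropy integral in (\ref{df}) be finite for $\varphi$. By Lemma \ref{phi}(b), this is the same as continuity of the paths of the limit process.
\end{remark}

\begin{proof}
In the original time scale, (\ref{mass}) reads
\begin{equation}\label{vT}
v^2\asymp\frac1T\int\Lambda(u/T)\rho^2(u)\,du=\iint\Bigl(\frac{\sin(T(\lambda-\mu)/2)}{T(\lambda-\mu)/2}\Bigr)^2F(d\lambda)F(d\mu).
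\end{equation}
If $F$ has an atom, then $\E R\asymp\Phi(\nu_T)\ge cv$ stays away from zero. Suppose that there are no atoms, so that $\kappa\to0$. Let $J_j=[j/A,(j+1)/A]$, and let $J_j^+$ be the union of $J_j$ and its two neighbors. Then $\nu_T(J_j)\le2F(J_j^+)\min\{\kappa,F(J_j^+)\}$. Lemma \ref{phi}(a) and dominated convergence give $\Phi(\nu_T)\to0$.

Clearly (iii) implies (i). Assume (i). By Theorem \ref{order} and (\ref{vT}), $\rho\in L_2$, so there is a density $f\in L_2$. Then $Ta\to2f$ in $L_2$, and $T\nu_T\to4\varphi$ in total variation. Lower semicontinuity gives $2\Phi(\varphi)\le\liminf\sqrt T\,\Phi(\nu_T)<\infty$, which is (ii).

Assume (ii). By (\ref{vT}), $Tv^2$ is bounded away from zero and infinity. By dominated convergence $TD\to0$. By the Cauchy--Schwarz inequality,
\[
T\kappa^2\le2\sup_\lambda\varphi([\lambda-1/T,\lambda+1/T])\to0.
\]
Hence $\eta\to0$ by (\ref{uv}).

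In the scale $T=1$ we have $a^2\le2f^2*1_{[-1,1]}$, and so $b^2*k\le Cf^2*k$ by (\ref{three}). Apply Lemma \ref{blur} and (\ref{om}), and return to the original scale. This gives
\begin{equation}\label{omT}
\sqrt T\,\omega_m\le C\Phi(w_m^2\varphi)+C\sqrt{A/T}\,\Phi(\varphi).
\end{equation}
For every $M>0$,
\[
\Phi(w_m^2\varphi)\le(AM/m)\Phi(\varphi)+\Phi(1_{|\lambda|>M}\varphi).
\]
The last term tends to zero as $M\to\infty$, by (\ref{df}) and dominated convergence. Therefore
\begin{equation}\label{tail}
\lim_{m\to\infty}\Phi(w_m^2\varphi)=0,\qquad\lim_{m\to\infty}\limsup_{T\to\infty}\sqrt T\,\omega_m=0.
\end{equation}
Also $\sqrt T\omega_0$ is bounded away from zero because $\omega_0\ge cv$, and it is bounded above by (\ref{omT}). It follows that $\theta\to0$.

By (\ref{sig}), $T\Sigma(\tau,\sigma)\to4\pi\int\cos\lambda\tau\cos\lambda\sigma\,\varphi(d\lambda)$. By (\ref{coverr}), $T\E|\Gamma-\Sigma|\to0$. So (\ref{path}) shows that the finite-dimensional distributions of $\sqrt TZ$ converge to those of $2\sqrt\pi\,Y^c_\varphi$. By (\ref{mod}), Lemma \ref{phi}(d) and (\ref{tail}),
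\[
\lim_{m\to\infty}\limsup_{T\to\infty}\sqrt T\,\E\|Z-Z\circ\pi_m\|=0,\qquad\lim_{m\to\infty}\E\|Y_\varphi^c-Y_\varphi^c\circ\pi_m\|=0.
\]
These approximations upgrade the convergence to (iii).

Finally, (\ref{oracle}) gives $R/r\to1$ and $\hat q/r\to1$ in mean. The distribution function of $\|Y_\varphi^c\|$ is continuous and strictly increasing on $(0,\infty)$. So $\sqrt Tr$ tends to the $(1-\delta)$-quantile of the norm of the limit, and the coverage probabilities tend to $1-\delta$.
\end{proof}

\section{A criterion with guaranteed level for hypotheses about the covariance function}\label{s6}

Let $\rho_0$ be a given function on $[0,A]$, and let $\mathbb H$ be the hypothesis that $\rho=\rho_0$ on $[0,A]$. Nothing is assumed about the other lags, so in general $\mathbb H$ is composite.

\begin{crt}\label{crit}
Given a level $\delta$, compute the statistic $R$ of Theorem \ref{main}. Reject $\mathbb H$ if $\|\hat\rho-\rho_0\|>R$, and accept it otherwise.
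\end{crt}

By (\ref{valid}), the probability of rejection is at most $\delta$ for every $T\ge A$ and every process satisfying $\mathbb H$. If such a process meets conditions (i)--(iii) of Theorem \ref{clt}, this probability tends to $\delta$. If $\mathbb H$ is false, the probability of acceptance is at most
\[
\PP\{\|Z\|+R\ge\|\rho-\rho_0\|\}\le\frac{C\,\Phi(\nu_T)}{\|\rho-\rho_0\|}.
\]
Hence the criterion is consistent against every ergodic alternative.

\begin{remark}
The proof yields a computable $K$, but we have not evaluated it, and the exponents in Theorem \ref{main} are not optimized. For $p<\infty$ there is a cruder test with numerical constants. Let $T=1$. The Fourier transforms of $\Lambda$ and $\Lambda^2$ are $2(1-\cos x)/x^2$ and $4(x-\sin x)/x^3$. Their ratio is at most $3/2$, because $3\sin x\le x(2+\cos x)$ for $x>0$. Writing (\ref{sig}) in spectral form, we get
\[
\var Z(\tau)\le2\int\Lambda\rho^2\le3\int\Lambda^2\rho^2\le3\pi V.
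\]
Now $\hat V^{1/4}$ is a norm of $X$. Let $t$ be its $s$-quantile, where $s\le1/2$, and let $\PP\{|g|\le z\}=s$, so that $z\ge s\sqrt{\pi/2}$. Theorem \ref{sin} gives $V\le t^4(1+3z^{-4})\le\frac43t^4s^{-4}$. Thus, for every $F$ and $T$,
\[
\PP\Bigl\{\sup_\tau\var Z(\tau)\le4\pi s^{-4}\hat V\Bigr\}\ge1-s.
\]
The threshold of the criterion in \cite{KT} is proportional to $C_p=\int_0^A(\var Z(\tau))^{p/2}d\tau$. Replace $C_p$ by $A(4\pi s^{-4}\hat V)^{p/2}$ and compare the threshold with $\int_0^A|\hat\rho-\rho_0|^p$. The resulting test has level at most $\delta+s$ for the composite hypothesis $\mathbb H$.
\end{remark}

\begin{remark}
The correction factor in $R$ cannot be dropped. Let $X(t)\equiv g$ be a standard normal variable. Then $\|Z\|=|g^2-1|$ and $\hat q\le C'g^2\sqrt{\ln(2/\delta)}$ with an absolute constant $C'$. So $\PP\{\|Z\|>\hat q\}$ is at least of order $\ln^{-1/4}(2/\delta)$, which far exceeds $\delta$ for small $\delta$.

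The Gaussian assumption cannot be dropped either. A stationary process that equals $X$ with probability $1-s$ and $MX$ with probability $s$ is within $s$ of $X$ in total variation. Its covariance function $(1-s+sM^2)\rho$ can be arbitrarily far from $\rho$.
\end{remark}

\begin{remark}
A prescribed accuracy $\varepsilon$ can be reached by stopping. By Lemma \ref{omega}, Theorem \ref{cw} and Markov's inequality, there is $C_0=C_0(p)$ such that $\PP\{\|Z\|>C_0s^{-3}\hat\omega_0\}\le s$ for all $s\in(0,1)$. Put $\delta_j=\delta/(4+4j^2)$ for $j\in\mathbb Z$, so that $\sum_j\delta_j\le\delta$. Among the times $T_j=2^j\varepsilon^{-2}\ge A$, stop at the first one for which $C_0\delta_j^{-3}\hat\omega_0\le\varepsilon$. For every $F$, the probability of stopping with an error greater than $\varepsilon$ is at most $\delta$.

Under conditions (i)--(iii) of Theorem \ref{clt}, $\E\hat\omega_0^4=O(T^{-2})$. The probability of continuing beyond $T_j$, $j\ge1$, is then $O(j^{24}4^{-j})$ uniformly in $\varepsilon$. So the mean observation time is $O(\varepsilon^{-2})$ as $\varepsilon\to0$.
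\end{remark}

We finish with the covariance functions considered in \cite{KT}.

\begin{ex}\label{ex1}
Let $p=2$ and $\rho_0(\tau)=e^{-\tau}$ on $[0,A]$. The threshold in \cite[Example 1]{KT} is computed from the extension $e^{-|\tau|}$ to the whole line. It is valid for that extension, and it tends to zero as $T\to\infty$. Let $\rho$ instead be the even $2A$-periodic extension of $\rho_0$. Its Fourier coefficients
\[
\frac1A\int_0^Ae^{-\tau}\cos\frac{\pi n\tau}A\,d\tau=\frac{1-(-1)^ne^{-A}}{A(1+\pi^2n^2/A^2)}
\]
are positive, so $\rho$ is a covariance function that satisfies $\mathbb H$. Its spectral measure has atoms, and so $\E\|Z\|$ stays away from zero. By Theorem \ref{cw}, any test that compares $\|\hat\rho-\rho_0\|$ with a nonrandom threshold tending to zero rejects this true hypothesis with probability tending to one. Criterion \ref{crit} has level at most $\delta$ for both extensions. For the first one its threshold is asymptotically the exact quantile.
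\end{ex}

\begin{ex}\label{ex2}
Let $\rho(\tau)$ be $e^{-|\tau|}$ or $e^{-\tau^2}$ on the whole line. Let $1\le p\le\infty$, and allow $A\ge1$ to grow with $T$. In both cases $f\le Ck$ and $\int|u|\rho^2(u)\,du<\infty$. Hence $v^2\asymp1/T$, $\kappa\le C/T$ and $D\le C/T^2$, and (\ref{uv}) gives $\eta\le CT^{-1/3}+A/T$. By Lemma \ref{phi}(a), $\Phi(w_m^2\varphi)\le CA/\sqrt m$. By (\ref{df}), $\Phi(\varphi)\le C\sqrt{\ln(eA)}$. Taking $m=\lceil T^4\rceil$ in (\ref{omT}), we find for $T\ge2$ that
\[
\theta\le C\Bigl(T^{-1/3}+\frac AT\Bigr)\ln^6T+C\Bigl(\frac AT\ln T\Bigr)^{1/2}.
\]
Thus $R/r\to1$ in mean whenever $A=o(T/\ln^6T)$.
\end{ex}

\begin{thebibliography}{99}

\bibitem{B} Buldygin, V.V.: On properties of the empirical correlogram of a Gaussian process with square integrable spectral density. Ukr. Mat. Zh. \textbf{47}(7), 876--889 (1995)

\bibitem{BK} Buldygin, V.V., Kozachenko, Yu.V.: Metric Characterization of Random Variables and Random Processes. Amer. Math. Soc., Providence (2000)

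\bibitem{BZ} Buldygin, V.V., Zayats, V.V.: On asymptotic normality of estimates for correlation functions of stationary Gaussian processes in the space of continuous functions. Ukr. Mat. Zh. \textbf{47}(11), 1485--1497 (1995)

\bibitem{CW} Carbery, A., Wright, J.: Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. Math. Res. Lett. \textbf{8}, 233--248 (2001)

\bibitem{CCK} Chernozhukov, V., Chetverikov, D., Kato, K.: Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Theory Related Fields \textbf{162}, 47--70 (2015)

\bibitem{DJ} Dahlhaus, R., Janas, D.: A frequency domain bootstrap for ratio statistics in time series analysis. Ann. Statist. \textbf{24}, 1934--1963 (1996)

\bibitem{DC} Deo, R.S., Chen, W.W.: On the integral of the squared periodogram. Stochastic Process. Appl. \textbf{85}, 159--176 (2000)

\bibitem{HPZ} Hassler, U., Pohle, M.-O., Zahn, T.: Simultaneous inference bands for autocorrelations. arXiv:2503.18560

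\bibitem{H} Hidalgo, J.: Bootstrap long memory processes in the frequency domain. Ann. Statist. \textbf{49} (2021)

\bibitem{HKLPS} Hsu, D., Kontorovich, A., Levin, D.A., Peres, Y., Szepesv\'ari, C.: Mixing time estimation in reversible Markov chains from a single sample path. arXiv:1708.07367

\bibitem{I} Ivanov, A.V.: A limit theorem for the estimation of a correlation function. Teor. Veroyatn. Mat. Stat. \textbf{19}, 76--81 (1978)

\bibitem{K} Koike, Y.: Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. Ann. Statist. \textbf{47}, 1663--1687 (2019)

\bibitem{KS} Kozachenko, Yu.V., Stadnik, A.I.: Pre-Gaussian processes and the rate of convergence of estimates of covariance functions in $C(T)$. Teor. Veroyatn. Mat. Stat. \textbf{45}, 54--62 (1991)

\bibitem{KT} Kozachenko, Yu., Troshki, V.: A criterion for testing hypotheses about the covariance function of a stationary Gaussian stochastic process. Mod. Stoch. Theory Appl. \textbf{1}, 139--149 (2014). arXiv:1503.05379

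\bibitem{LO} Lata{\l}a, R., Oleszkiewicz, K.: Gaussian measures of dilatations of convex symmetric sets. Ann. Probab. \textbf{27}, 1922--1938 (1999)

\bibitem{LT} Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)

\bibitem{MP} Marcus, M.B., Pisier, G.: Random Fourier Series with Applications to Harmonic Analysis. Princeton University Press, Princeton (1981)

\bibitem{NPV} Nourdin, I., Peccati, G., Viens, F.G.: Comparison inequalities on Wiener space. Stochastic Process. Appl. \textbf{124}, 1566--1581 (2014)

\bibitem{PP} Preinerstorfer, D., P\"otscher, B.M.: On size and power of heteroskedasticity and autocorrelation robust tests. Econometric Theory \textbf{32}, 261--358 (2016)

\bibitem{S} Shao, X.: A self-normalized approach to confidence interval construction in time series. J. R. Stat. Soc. Ser. B \textbf{72}, 343--366 (2010)

\bibitem{XW} Xiao, H., Wu, W.B.: Asymptotic inference of autocovariances of stationary processes. arXiv:1105.3423

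\end{thebibliography}

\end{document}
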